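# A Short Proof of the Error Bounds for Kernel Prior Shift Estimation from Positive Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the TCPU estimator of Mielniczuk, Rejchel and Teisseyre, which recovers a shifted class prior from positive and unlabeled data. We give a short, self-contained proof of its consistency and of its non-asymptotic error bounds. A large estimation error forces one weighted average of embedding errors to be large, and every claim then follows from Markov's inequality for that average. The exponential moment needed for this comes from an induction whose step is to complete a square. McDiarmid's inequality, the union bound and the closed form of the estimator are not used. The error bounds and the sample size condition keep their original constants. The failure probability drops from $3\delta$ to $\sqrt2\,\delta$, and the restriction on $\delta$ disappears.

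## 1 INTRODUCTION

In Positive Unlabeled (PU) learning one observes a sample from the positive class and a sample from the whole population, but no labeled negative examples (Elkan and Noto, 2008; Bekker and Davis, 2020). The proportion of positives may later change, as when a disease becomes more common. It then has to be estimated afresh from an unlabeled target sample.

For fully labeled source data this can be done by matching kernel mean embeddings (Iyer et al., 2014; Dussap et al., 2023). Mielniczuk, Rejchel and Teisseyre (2026), referred to below as MRT, adapted the method to PU data and named their estimator **TCPU**. Their main result, Theorem 1, gives consistency under a moment condition and an explicit deviation bound for bounded kernels. Their Theorem 2 is a version of the bound that can be computed from the data.

The contribution of this note is a simpler proof of both theorems. It rests on two lemmas. Lemma 1 is deterministic and reduces the error to a single nonnegative random variable. Lemma 2 bounds an exponential moment of the squared norm of a centered sum. The only concentration tool is Hoeffding's lemma for one real random variable, whose proof is recalled. No result of MRT is assumed.

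## 2 LABEL SHIFT FOR PU LEARNING

Let $P_+$ and $P_-$ be the feature distributions of the two classes on a space $\mathcal X$. Under label shift the source and target populations are

$$P=\pi P_++(1-\pi)P_-,\qquad P'=\pi'P_++(1-\pi')P_-,$$

with $\pi,\pi'\in[0,1]$. As in the theorems of MRT, $\pi$ is known and $\pi'$ is to be estimated. Eliminating $P_-$ gives

$$(1-\pi')P+(\pi'-\pi)P_+-(1-\pi)P'=0. \tag{1}$$

The data are i.i.d. samples of sizes $n,m,n'$ from $P,P_+,P'$, with empirical distributions $\hat P,\hat P_+,\hat P'$. The three samples may depend on one another. We put $N=\min(n,m,n')$.

## 3 CLASS PRIOR ESTIMATION FOR TARGET DATA

### 3.1 The TCPU estimator and a deterministic bound

Let $K$ be a continuous positive semi-definite kernel and $\mathcal H$ its Reproducing Kernel Hilbert Space, with norm $\|\cdot\|$. Write $\phi(x)=K(x,\cdot)$, so that $\|\phi(x)\|^2=K(x,x)$. Let $\Phi(Q)=\int\phi\,dQ$ be the mean embedding of $Q$, with the usual convention that $\phi$ is strongly measurable. Universality of $K$ is used only through its standard consequence that $\Phi$ separates distributions (Gretton et al., 2012).

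The TCPU estimator $\hat\pi'$ minimizes $\|r(\gamma)\|^2$ over $\gamma\in\mathbb R$, where

$$
\begin{aligned}
r(\gamma)&=(1-\gamma)\big[\Phi(\hat P)-\pi\Phi(\hat P_+)\big]-(1-\pi)\big[\Phi(\hat P')-\gamma\Phi(\hat P_+)\big]\\
&=(1-\gamma)\Phi(\hat P)+(\gamma-\pi)\Phi(\hat P_+)-(1-\pi)\Phi(\hat P').
\end{aligned}\tag{2}
$$

Put

$$\hat d=\Phi(\hat P)-\Phi(\hat P_+),\qquad D=\|\Phi(P)-\Phi(P_+)\|=(1-\pi)\|\Phi(P_-)-\Phi(P_+)\|.$$

The minimizer is unique unless $\hat d=0$, in which case any value may be taken. We count that case as a failure and define, for $u>0$,

$$B_u=\big\{\hat d=0\ \text{ or }\ |\hat\pi'-\pi'|\ge u\big\}.$$

Denote the embedding errors by $e=\Phi(\hat P)-\Phi(P)$, $e_+=\Phi(\hat P_+)-\Phi(P_+)$ and $e'=\Phi(\hat P')-\Phi(P')$. For $u\ge0$ let

$$R_u=\frac{(1-\pi'+u)\|e\|+(|\pi'-\pi|+u)\|e_+\|+(1-\pi)\|e'\|}{2(1+u)}. \tag{3}$$

The three weights in (3) are nonrandom and nonnegative. Their sum is $1-\min(\pi,\pi')/(1+u)\le 1$.

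**Lemma 1.** *We always have $|\hat\pi'-\pi'|\,\|\hat d\|\le 2R_0$. Moreover, for every $u>0$,*

$$B_u\subseteq\Big\{R_u\ge\frac{uD}{2(1+u)}\Big\}. \tag{4}$$

*Proof.* By (2), $r(\gamma)=r(\pi')-(\gamma-\pi')\hat d$. Hence $(\hat\pi'-\pi')\hat d$ is the orthogonal projection of $r(\pi')$ onto the span of $\hat d$. Using (1), we get

$$|\hat\pi'-\pi'|\,\|\hat d\|\le\|r(\pi')\|=\|(1-\pi')e+(\pi'-\pi)e_+-(1-\pi)e'\|\le 2R_0.$$

On $B_u$ we therefore have $u\|\hat d\|\le 2R_0$, and so

$$uD\le u\big(\|\hat d\|+\|e\|+\|e_+\|\big)\le 2R_0+u\|e\|+u\|e_+\|=2(1+u)R_u.\qquad\square$$

### 3.2 Consistency and non-asymptotic error bounds

The next two statements contain Theorems 1 and 2 of MRT. They are proved in the supplement.

**Theorem 1.** *Let $K$ be universal, $P_+\ne P_-$ and $\pi<1$.*

*(i) If $K(x,x)$ is integrable with respect to $P$, $P_+$ and $P'$, then $\hat\pi'\to\pi'$ in probability as $N\to\infty$.*

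*(ii) If $M=\sup_xK(x,x)<\infty$, then for all sample sizes and all $u>0$,*

$$\mathbb P(B_u)\le\sqrt2\,\exp\left(-\frac{N}{16M}\Big(\frac{uD}{1+u}\Big)^2\right). \tag{5}$$

*In particular, if $\alpha,\delta\in(0,1)$ and*

$$N\ge\frac{16M\log(1/\delta)}{(1-\alpha)^2(1-\pi)^2\|\Phi(P_-)-\Phi(P_+)\|^2}, \tag{6}$$

*then*

$$\mathbb P\left(\hat d\neq0\ \text{ and }\ |\hat\pi'-\pi'|\le\frac{4\sqrt{\frac MN\log(1/\delta)}}{\alpha(1-\pi)\|\Phi(P_-)-\Phi(P_+)\|}\right)\ge1-\sqrt2\,\delta. \tag{7}$$

Condition (6) and the error bound in (7) are exactly those of MRT. They obtain the bound with probability $1-3\delta$, for $\delta\le\exp(-(\sqrt2+1)^2/2)$. Inequality (5) shows that $\alpha$ and the sample size condition serve only to reparametrize one tail bound, which holds for every $N$.

**Theorem 2.** *If $M=\sup_xK(x,x)<\infty$, then for every $\delta\in(0,1)$,*

$$\mathbb P\left(|\hat\pi'-\pi'|\le\frac{4\sqrt{\frac MN\log(1/\delta)}}{\|\Phi(\hat P)-\Phi(\hat P_+)\|}\right)\ge1-\sqrt2\,\delta,$$

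*where the bound is read as $+\infty$ if its denominator vanishes.*

## 4 RELATED WORK

### 4.1 The original proof

The closest work is the proof by MRT, which is the only earlier proof of these theorems that we know. We keep several of its ingredients: identity (1), the triangle inequality comparing $\|\hat d\|$ with $D$, and the second moment bound used for consistency. The first inequality of Lemma 1 is also theirs. They derive it from a closed form of $\hat\pi'$, and they point out the interpretation of $\hat\pi'$ as a projection coefficient. The remaining steps compare as follows.

| Task | MRT | This note |
|---|---|---|
| Consistency | Pass to the limit in the closed form and identify the limit | Markov's inequality for $R_u$ |
| Error of one embedding | Check bounded differences, invoke McDiarmid's inequality, bound the mean through the variance, absorb the mean by restricting $\delta$ | One induction (Lemma 2) |
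| From embeddings to $\hat\pi'$ | Union bound over three events, then bound a numerator and a denominator | Convexity and Markov's inequality for $R_u$ |

The original argument also depends on the proof of McDiarmid's inequality (McDiarmid, 1989). That proof builds a Doob martingale, bounds the conditional ranges of its increments, iterates Hoeffding's lemma and optimizes a Chernoff parameter. Of these four steps, only the iteration of Hoeffding's lemma remains here.

Two of our devices are classical. Replacing a statement about a ratio by a linear inequality goes back to Fieller (see Fieller, 1954). Using convexity instead of a union bound is the usual proof of the triangle inequality for the sub-Gaussian Orlicz norm.

### 4.2 Concentration in Hilbert spaces

McDiarmid's inequality with a variance bound is the standard way to control an empirical mean in a Hilbert space (Bach, 2009, Proposition 12; Tolstikhin et al., 2017, Proposition A.1). Pinelis (1994) works instead with the hyperbolic cosine of the norm. Rakhlin and Sridharan (2015) reduce vector tail bounds to the scalar Azuma–Hoeffding inequality through a regret bound for gradient descent.

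The Hoeffding-type bounds in the last two papers are stated in terms of the norm of the centered summands, which here can approach $2\sqrt M$. For instance, Pinelis' bound applied to one sample at the radius $2\sqrt{M\log(1/\delta)/n}$ gives failure probability $2\sqrt\delta$, which is too weak. Lemma 2 avoids this loss by expanding the square in the uncentered summand.

In dimension one, Lemma 2 is a familiar consequence of Gaussian mixing (Robbins, 1970; de la Peña et al., 2004). Potentials of the form $\exp(\|x\|^2/(2t))$ on a Hilbert space were used in online learning by McMahan and Orabona (2014). We borrow this potential and claim no priority for the moment inequality itself. What we add is its short derivation for uncentered summands and its combination with (4).

## 5 CONCLUSIONS AND FUTURE WORK

Consistency of TCPU and both of its error bounds follow from Markov's inequality for the weighted average $R_u$. The first moment of $R_u$ gives consistency, and one exponential moment gives the deviation bounds. Lemma 1 makes no assumption on how the data are sampled, so an extension to dependence within samples would need only new moment bounds. As in MRT, the theory treats $\pi$ as known and does not cover the effect of estimating it.

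## References

Bach, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.

Bekker, J. and Davis, J. (2020). Learning from positive and unlabeled data: a survey. *Machine Learning*, 109:719–760.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933.

Dussap, B., Blanchard, G., and Chérief-Abdellatif, B.-E. (2023). Label shift quantification with robustness guarantees via distribution feature matching. In *ECML PKDD*. arXiv:2306.04376.

Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. In *KDD*, pages 213–220.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society B*, 16:175–185.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773.

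Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Iyer, A., Nath, S., and Sarawagi, S. (2014). Maximum mean discrepancy for class ratio estimation: convergence bounds and kernel selection. In *ICML*.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188.

McMahan, H. B. and Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. In *COLT*. arXiv:1403.0628.

Mielniczuk, J., Rejchel, W., and Teisseyre, P. (2026). Prior shift estimation for positive unlabeled data through the lens of kernel embedding. In *AISTATS*. arXiv:2502.21194 (first version 2025).

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706.

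Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409.

Tolstikhin, I., Sriperumbudur, B. K., and Muandet, K. (2017). Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18(86):1–47.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

The assumptions give $D>0$, so the threshold in (4) is positive.

(i) Independent centered summands are orthogonal in mean square, so

$$\mathbb E\|e\|^2=\frac1n\,\mathbb E\|\phi(X)-\Phi(P)\|^2\le\frac1N\,\mathbb EK(X,X)\to0,\qquad X\sim P.$$

The same holds for $e_+$ and $e'$. Thus $\mathbb ER_u\to0$ for each $u>0$. By (4) and Markov's inequality, $\mathbb P(B_u)\to0$.

(ii) Since $D>0$, also $M>0$. Let $f(s)=\exp\big(Ns^2/(4M)\big)$. Apply Lemma 2 below to the values of $\phi/\sqrt M$ on each sample. As every sample size is at least $N$, each of $f(\|e\|)$, $f(\|e_+\|)$ and $f(\|e'\|)$ has mean at most $\sqrt2$.

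The function $f$ is convex with $f(0)=1$, and $R_u$ is a convex combination of $\|e\|,\|e_+\|,\|e'\|$ and $0$. Hence $\mathbb Ef(R_u)\le\sqrt2$, and Markov's inequality gives

$$\mathbb P(R_u\ge s)\le\sqrt2\,\exp\Big(-\frac{Ns^2}{4M}\Big)\qquad\text{for all }u,s\ge0. \tag{8}$$

Together with (4), this proves (5).

For (7), put $\varepsilon=4\sqrt{M\log(1/\delta)/N}$ and $u=\varepsilon/(\alpha D)$, so that $u$ is the claimed error bound. Condition (6) says that $\varepsilon\le(1-\alpha)D$, that is, $1+u\le1/\alpha$. Therefore $uD/(1+u)\ge\varepsilon$, and (5) gives $\mathbb P(B_u)\le\sqrt2\,\delta$. $\square$

### A.2 Proof of Theorem 2

If $M=0$, then $\hat d=0$ and the claim is trivial. Otherwise (8) holds, because its derivation used only $0<M<\infty$. Take $u=0$ and $s=\varepsilon/2$, with $\varepsilon$ as above. By Lemma 1, $|\hat\pi'-\pi'|\,\|\hat d\|\le2R_0<\varepsilon$ with probability at least $1-\sqrt2\,\delta$. $\square$

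### A.3 Lemma 2 and its proof

The lemma of Hoeffding (1963) states that a real random variable $\eta$ with $|\eta|\le c$ satisfies

$$\mathbb E\exp(\eta-\mathbb E\eta)\le\exp(c^2/2). \tag{9}$$

Indeed, $\psi(s)=\log\mathbb E\exp(s(\eta-\mathbb E\eta))$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\eta$ under a tilted law, so $\psi''\le c^2$ and $\psi(1)\le c^2/2$.

**Lemma 2.** *Let $V_1,\dots,V_n$ be i.i.d. random elements of $\mathcal H$ with $\|V_i\|\le1$ and mean $\mu$. Put $S_k=\sum_{i\le k}(V_i-\mu)$. Then*

$$\mathbb E\exp\Big(\frac{\|S_n\|^2}{4n}\Big)\le\sqrt2.$$

*Proof.* Fix $x\in\mathcal H$ and $t>1$, and put $y=x-\mu$. Then

$$\|x+V_k-\mu\|^2\le 1+\|y\|^2+2\langle y,V_k\rangle=1+2\langle x,y\rangle-\|y\|^2+2\langle y,V_k-\mu\rangle.$$

Only the last term is random. Apply (9) with $\eta=\langle y,V_k\rangle/t$ and $c=\|y\|/t$ to get

$$
\mathbb E\exp\Big(\frac{\|x+V_k-\mu\|^2}{2t}\Big)
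\le\exp\Big(\frac{1+2\langle x,y\rangle-\frac{t-1}{t}\|y\|^2}{2t}\Big)
\le\exp\Big(\frac1{2t}+\frac{\|x\|^2}{2(t-1)}\Big). \tag{10}
$$

The second inequality completes the square: $2\langle x,y\rangle-b\|y\|^2\le\|x\|^2/b$ for $b=(t-1)/t>0$.

Let $a_k=\mathbb E\exp\big(\|S_k\|^2/(2(n+k))\big)$, so that $a_0=1$. Since $V_k$ is independent of $S_{k-1}$, we may use (10) conditionally with $x=S_{k-1}$ and $t=n+k$. This gives $a_k\le a_{k-1}\exp\big(1/(2(n+k))\big)$. Hence

$$a_n\le\exp\Big(\frac12\sum_{k=1}^n\frac1{n+k}\Big)\le\exp\Big(\frac12\int_n^{2n}\frac{dt}{t}\Big)=\sqrt2.\qquad\square$$
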